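\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Variance Filtering and the Sharp Sample Complexity of\\
High-Confidence Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
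\maketitle

\begin{abstract}
We determine the high-confidence sample complexity of smooth, $\mu$-strongly
convex composite optimization, including its leading constant. If the gradient
noise has variance at most $\sigma^2$, then
$(1+o(1))\sigma^2\log(1/p)/(\mu\eps)$ samples are necessary and sufficient to
reach accuracy $\eps$ with probability $1-p$, as $\eps,p\to0$. Gaussian noise
already requires this many samples, so heavy tails cost nothing to first order.
The upper bound is non-asymptotic and dimension-free, and the condition number
enters none of its terms of order $1/\eps$. If a smaller bound on the variance
in each direction is known, it replaces $\sigma^2$ in the leading term. The
method is an accelerated proximal scheme whose samples pass through a filter
that tracks the unused variance.
\end{abstract}

\section{Introduction}

A basic question in stochastic optimization is how many samples a prescribed
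level of confidence costs when the noise is only known to have finite variance.
This paper answers the question to first order for the composite problem
\begin{equation}\label{eq:prob}
\phi_*:=\min_{x\in\R^d}\{\phi(x):=f(x)+h(x)\}.
\end{equation}
Here $h$ is convex with a computable proximal mapping, and $f$ is $L$-smooth and
$\mu$-strongly convex, with condition number $\kappa=L/\mu$. We observe
unbiased gradients of $f$ with variance at most $\sigma^2$, and we seek a point
$x$ with $\Prob(\phi(x)-\phi_*\le\eps)\ge1-p$.

A guarantee in expectation takes
$\cO(\sqrt\kappa\log(1/\eps)+\sigma^2/(\mu\eps))$ samples \cite{GL}. Two routes
lead to high confidence under bounded variance. One selects among independent
runs by robust distance estimation \cite{NY,HS}. The proxBoost method
\cite{DDXZ} does this inside a proximal point loop, at a cost logarithmic in
$1/p$ and polylogarithmic in $\kappa$. Liang \cite{Liang}, whose work is our
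starting point, keeps the prox stepsize constant and obtains the sample bound
\begin{equation}\label{eq:liang}
\cO\left(\max\left\{\kappa\log\frac\kappa\eps,\frac{\kappa\sigma^2}{\mu\eps}\right\}
\log\frac1p\,\log\frac1\eps\right).
\end{equation}
The other route truncates or clips the gradients \cite{NNTJ}. It gives
accelerated bounds that are optimal up to logarithms \cite{GDG,Sadiev}, with
extensions to composite problems \cite{Gorbunov} and to generalized smoothness
\cite{LDG}. The papers \cite{Das,Zhang} study how the geometry of the noise
enters the confidence term. These results concern the order of the complexity.
To our knowledge, none identifies its leading constant, or decides whether
heavy tails are more expensive than Gaussian noise.

More is known for mean estimation, which is the case $\kappa=1$, $h=0$ of
\eqref{eq:prob} with additive noise. On the real line, the Gaussian constant is
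attained by Catoni \cite{Catoni}, and by Lee and Valiant \cite{LV} without
knowledge of the variance. In higher dimension, Lugosi and Mendelson \cite{LM}
attain the Gaussian order, and Gupta, Hopkins and Price \cite{GHP} study the
constant. An optimization method, however, needs gradients at many adaptively
chosen points. Applying a mean estimator at each point incurs its overhead at
each point, and the number of points grows with $\kappa$. We therefore control
the noise along the whole trajectory with one exponential moment.

\paragraph{FPM in a nutshell.}
Our filtered proximal method (FPM) is a restarted accelerated method with a
constant prox stepsize. It solves each proximal subproblem by stochastic steps,
and each sample first passes through a \emph{variance filter}. The filter keeps
a reserve $Q$ that is replenished at no more than the rate allowed by the
variance bound. It shrinks each sample according to its size relative to $Q$,
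and subtracts the square of the result from $Q$. The filtered noise obeys the
exponential inequality of Gaussian noise, up to an explicit prefactor and a term
involving the increments of $Q$. A correction to the stochastic step makes the
latter term telescope.

\paragraph{Contributions.}
Let $\nu^2\le\sigma^2$ bound the variance of the noise in every direction. The
choice $\nu=\sigma$ is always valid and gives the setting of \cite{Liang}. Let
$\Delta_0>\eps$ bound the initial gap. For every $\gamma\in(0,1]$,
Theorem~\ref{thm:sample} shows that FPM needs at most
\begin{equation}\label{eq:intro}
(1+\gamma)\frac{\nu^2\log(1/p)}{\mu\eps}
+\cO\left(\frac{\sigma^2}{\gamma\mu\eps}
+\frac{\sigma^2}{\gamma\nu^2}\,T\log\frac Tp\right),
\qquad
T=\cO\left(\sqrt\kappa\Big(\log\frac{2\Delta_0}\eps+\frac1\gamma\Big)\right)
\end{equation}
samples, drawn at $T$ query points. For $\nu=\sigma$ and $\gamma=1$, this
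removes the factor $\kappa\log(1/\eps)$ from the stochastic term of
\eqref{eq:liang} and accelerates the other term. The main advance over the
order bounds above is the coefficient $1+\gamma$: by Theorem~\ref{thm:sharp},
no method achieves a coefficient below $1$. Corollary~\ref{cor:mu} shows that
the constant $1$ remains attainable when only a crude lower bound on $\mu$ is
known. We do not claim that the remainder in \eqref{eq:intro} is optimal.

Several ingredients are borrowed. The outer loop and the reuse of a query point
follow Lan's gradient sliding \cite{Lan}, and the restarts follow \cite{GL}.
Robust gradient estimates are used in \cite{DDXZ,Liang}, and truncation around
a reference gradient in \cite{NNTJ}. Lemma~\ref{lem:delyon} is due to Delyon
\cite{Delyon}. Log-determinant potentials are standard in online learning
\cite{HAK}, and downweighting samples to control an empirical covariance is
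standard in robust statistics \cite{DKP}. What we add is the filter, its
exponential inequality, and its coupling to the proximal step.

\paragraph{Organization of the paper.}
Section~\ref{sec:FPM} lists the assumptions and describes FPM.
Sections~\ref{sec:VF} and~\ref{sec:PSS} treat the filter and the subproblem
solver. Section~\ref{sec:stage} analyzes one stage of FPM, and
Section~\ref{sec:main} proves the main theorems. Section~\ref{sec:end} discusses
what remains open. The appendices contain the gradient estimator, the lower
bounds, and the proof of Corollary~\ref{cor:mu}.

\subsection{Basic notation and definitions}

The norm is Euclidean, $\log$ is the natural logarithm, and $I$ is the identity
matrix. We write $A\preceq A'$ when $A'-A$ is positive semidefinite, $\one_G$
for the indicator of an event $G$, and $\Phi$ for the standard normal
distribution function. The solution of \eqref{eq:prob} is $x_*$, and
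$\Delta(x):=\phi(x)-\phi_*$. A point with $\Delta(x)\le\eps$ is an
$\eps$-solution. We often use that a $c$-strongly convex function $\psi$ with
minimizer $\hat x$ satisfies $\psi(x)\ge\psi(\hat x)+\frac c2\|x-\hat x\|^2$.

\section{Filtered Proximal Method and Main Results}\label{sec:FPM}

A sample at $x$ is a vector $s(x,\xi)$, where $\xi$ is drawn independently of
the past. We make the following assumptions.
\begin{itemize}
\item[(A1)] $\E[s(x,\xi)]=\nabla f(x)$ for all $x\in\dom h$.
\item[(A2)] For all $x\in\dom h$, the covariance matrix $\Sigma(x)$ of
$s(x,\xi)$ satisfies $\tr\Sigma(x)\le\sigma^2$ and $\Sigma(x)\preceq\nu^2I$,
where $0<\nu\le\sigma$.
\item[(A3)] $f$ and $h$ are proper, closed and convex, and
$\dom h\subset\dom f$.
\item[(A4)] For some $0<\mu\le L$ and all $x,y\in\dom h$,
\begin{equation}\label{eq:two}
\frac\mu2\|x-y\|^2\le f(x)-f(y)-\inner{\nabla f(y)}{x-y}\le\frac L2\|x-y\|^2.
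\end{equation}
\item[(A5)] The initial point $\bar w_0\in\dom h$ satisfies
$\Delta(\bar w_0)\le\Delta_0$.
\end{itemize}
For $\nu=\sigma$, conditions (A1)--(A4) follow from the assumptions of
\cite{Liang}. That paper bounds the diameter of $\dom h$ in place of (A5);
Remark~\ref{rem:D} shows how a diameter bound supplies $\Delta_0$.

An integer $R\ge1$ plays the role of $1/\gamma$. Throughout, we set
\begin{equation}\label{eq:par}
\rho=\frac{\sigma^2}{\nu^2},\quad v=\Big(1+\frac1R\Big)\nu^2,\quad
\theta=\frac\mu v,\quad\alpha=\frac1{\sqrt\kappa},\quad
\lam=\frac1{\sqrt{\mu L}},\quad K_0=\lceil16\sqrt\kappa\,\rceil .
\end{equation}
FPM calls a robust gradient estimator (RGE, Appendix~\ref{app:rge}) and a
proximal subproblem solver (PSS, Section~\ref{sec:PSS}). RGE only centers the
samples. Its accuracy is $\nu/\sqrt R$, however small $\eps$ is.

\begin{algorithm}[H]
\caption{Filtered Proximal Method, FPM$(\bar w_0,R,J,\bar B,m)$}\label{alg:FPM}
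\begin{algorithmic}
\STATE \textbf{Input:} $\bar w_0\in\dom h$ and integers $R,J,\bar B,m\ge1$.
\STATE Let $B_j=\lceil2^{j-J}\bar B\rceil$, let $K_j=K_0$ for $j<J$, and let
$K_J=RK_0$.
\FOR{stages $j=1,\dots,J$}
\STATE Set $K=K_j$, $B=B_j$, $M=\sqrt\kappa B$, $Q_0=MvI$, and
$x_0=z_0=u_0=u_{-1}=\bar w_{j-1}$.
\FOR{$k=1,\dots,K$}
\STATE \textbf{Step 1.} Set $y_k=(1-\alpha)x_{k-1}+\alpha z_{k-1}$ and
$\bar s_k=\mathrm{RGE}(y_k,m)$.
\STATE \textbf{Step 2.} Set $z_k=\mathrm{PSS}(k)$.
\STATE \textbf{Step 3.} Set $x_k=(1-\alpha)x_{k-1}+\alpha z_k$.
\ENDFOR
\STATE Set $\bar w_j=\frac1K\sum_{k=1}^Kx_k$.
\ENDFOR
\STATE \textbf{Output:} $\bar w_J$.
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:main} bounds the tail of $\Delta(\bar w_J)$,
Theorem~\ref{thm:sample} gives \eqref{eq:intro} with explicit constants, and
Theorem~\ref{thm:sharp} identifies the minimax sample complexity.

\section{Variance Filter}\label{sec:VF}

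This section studies the filter in isolation. Fix $M\ge1$, and put $q=Mv$ and
$Q_0=qI$. Given vectors $X_1,\dots,X_n$, let
$(Y_i,Q_i)=\mathrm{VF}(X_i,Q_{i-1})$, and let $\omega_i$ be the weight used in
this call.

\begin{algorithm}[H]
\caption{Variance Filter, VF$(X,Q)$}
\begin{algorithmic}
\STATE \textbf{Step 1.} Set
$\omega=\big(1+\inner X{Q^{-1}X}+\|X\|^2/q\big)^{-1}$ and $Y=\omega X$.
\STATE \textbf{Step 2.} Set $Q^+=(1-1/M)(Q-YY^\top)+vI$.
\STATE \textbf{Output:} $(Y,Q^+)$.
\end{algorithmic}
\end{algorithm}

The following exponential inequality is the source of the sharp constant.

\begin{proposition}\label{prop:VF}
Let $(\cF_i)_{i=0}^n$ be a filtration, let $X_i$ be $\cF_i$-measurable, and let
$a_i\in\R^d$ be $\cF_{i-1}$-measurable. Let $G_i\in\cF_{i-1}$ be an event on
which $S_i:=\E[X_iX_i^\top\mid\cF_{i-1}]$ satisfies
\begin{equation}\label{eq:mom}
S_i\preceq vI,\qquad\tr S_i\le\rho v,
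\end{equation}
and write $b_i=\E[X_i\mid\cF_{i-1}]$ there. On $G=\bigcap_iG_i$, define
\begin{equation}\label{eq:Z}
Z=\sum_{i=1}^n\Big[\inner{a_i}{Y_i-b_i}-\frac v2\|a_i\|^2
-\frac16\inner{a_i}{(Q_{i-1}-Q_i)a_i}+\frac{\|Y_i\|^2}q\Big].
\end{equation}
Then $\E[\one_Ge^Z]\le\exp(2\rho n/M)$.
\end{proposition}

The proof comes after two deterministic lemmas.

\begin{lemma}[Delyon \cite{Delyon}]\label{lem:delyon}
For all $t\in\R$, we have $\exp(t-t^2/6)\le1+t+t^2/3$.
\end{lemma}

\begin{proof}
The right side is positive. The function $\log(1+t+t^2/3)-t+t^2/6$ vanishes at
$0$, and its derivative $t^3/(9+9t+3t^2)$ has the sign of $t$.
\end{proof}

\begin{lemma}\label{lem:Q}
With $\tau_i:=v\tr(Q_i^{-1}-q^{-1}I)$, the following hold:
\begin{itemize}
\item[(a)] $0\prec Q_i\preceq qI$ and $Y_iY_i^\top\preceq Q_{i-1}-Q_i+vI$ for
all $i\ge1$;
\item[(b)] $\sum_{i=1}^n\big(\tau_{i-1}+\log\omega_i+\|Y_i\|^2/q\big)\le0$.
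\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $0\prec Q_{i-1}\preceq qI$. Put $Q'=Q_{i-1}-Y_iY_i^\top$,
$x=\inner{X_i}{Q_{i-1}^{-1}X_i}$ and $u=\|X_i\|^2/q$. The matrix
$Q_{i-1}^{-1/2}Q'Q_{i-1}^{-1/2}$ has $d-1$ eigenvalues equal to $1$, and the
remaining one is
\begin{equation}\label{eq:det}
\frac{\det Q'}{\det Q_{i-1}}=1-\omega_i^2x\ge1-\omega_ix=\omega_i(1+u)>0.
\end{equation}
Thus $0\prec Q'\preceq qI$. Since $Q_i=(1-1/M)Q'+(1/M)qI$, we get
$Q'\preceq Q_i\preceq qI$ and $Q_i\preceq Q'+vI$. Part (a) follows by induction.

(b) We have $Q_i-Q'=(qI-Q')/M\succeq(qI-Q_i)/M$. Concavity of $\log\det$ gives
\[
\log\det Q_i-\log\det Q'\ge\tr\big(Q_i^{-1}(Q_i-Q')\big)
\ge\frac1M\tr(qQ_i^{-1}-I)=\tau_i .
\]
Also, $\log(1+u)\ge u/(1+u)\ge\omega_i^2u=\|Y_i\|^2/q$. Together with
\eqref{eq:det}, these inequalities yield
\[
\tau_i+\log\omega_i+\|Y_i\|^2/q\le\log\det Q_i-\log\det Q_{i-1}.
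\]
Sum over $i$, and use $Q_n\preceq Q_0$ and $\tau_0=0\le\tau_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:VF}]
Apply Lemma~\ref{lem:delyon} with $t=\inner{a_i}{Y_i}$, divide by $\omega_i$,
and use $\omega_i\le1$:
\begin{equation}\label{eq:point}
\frac1{\omega_i}\exp\Big(\inner{a_i}{Y_i}-\frac16\inner{a_i}{Y_i}^2\Big)
\le\frac1{\omega_i}+\inner{a_i}{X_i}+\frac13\inner{a_i}{X_i}^2 .
\end{equation}
Because $Q_{i-1}^{-1}-q^{-1}I\succeq0$, condition \eqref{eq:mom} implies that,
on $G_i$,
\[
\E[\omega_i^{-1}\mid\cF_{i-1}]
=1+\tr\big((Q_{i-1}^{-1}-q^{-1}I)S_i\big)+\frac{2\tr S_i}q
\le1+\tau_{i-1}+\frac{2\rho}M .
\]
As $1+t\le e^t$, the conditional expectation of the right side of
\eqref{eq:point} on $G_i$ is at most
$\exp(\tau_{i-1}+2\rho/M+\inner{a_i}{b_i}+v\|a_i\|^2/3)$. Hence
$\E[\one_{G_i}e^{D_i}\mid\cF_{i-1}]\le e^{2\rho/M}$, where
\[
D_i=\inner{a_i}{Y_i-b_i}-\frac16\inner{a_i}{Y_i}^2-\frac v3\|a_i\|^2
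-\log\omega_i-\tau_{i-1}.
\]
Successive conditioning gives $\E[\one_G\exp(\sum_iD_i)]\le e^{2\rho n/M}$. By
Lemma~\ref{lem:Q}(a),
\[
\frac16\inner{a_i}{Y_i}^2+\frac v3\|a_i\|^2
\le\frac v2\|a_i\|^2+\frac16\inner{a_i}{(Q_{i-1}-Q_i)a_i}.
\]
This and Lemma~\ref{lem:Q}(b) show that $Z\le\sum_iD_i$ on $G$.
\end{proof}

The first two terms in \eqref{eq:Z} form the exponent of the usual martingale
for Gaussian noise of variance $v$. They compare $Y_i$ with the mean of the
\emph{unfiltered} sample, so the bias caused by shrinking is already accounted
for.

\begin{remark}[Scalar filter]\label{rem:scalar}
VF solves one $d\times d$ linear system per sample. When $\nu=\sigma$, one may
instead keep a scalar $Q$, identified with $QI$, and update it by
$Q^+=(1-1/M)(Q-\|Y\|^2)+v$. Lemma~\ref{lem:Q} then applies in dimension one to
the inputs $\|X_i\|$. The proof of Proposition~\ref{prop:VF} carries over,
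because $\inner{a_i}{Y_i}^2\le\|a_i\|^2\|Y_i\|^2$ and
$\E[\omega_i^{-1}\mid\cF_{i-1}]\le1+v/Q_{i-1}+v/q=1+\tau_{i-1}+2/M$ on $G_i$.
All results below therefore hold for this version when $\nu=\sigma$, and
filtering a sample takes $\cO(d)$ operations.
\end{remark}

\section{Proximal Subproblem Solver}\label{sec:PSS}

In this section and the next, we consider one stage of Algorithm~\ref{alg:FPM}
and condition on the earlier stages. Thus $x_0$ is fixed. Put $n=KB$. The $k$-th
proximal subproblem is to minimize
\begin{align*}
\Gamma_k(u)&:=f(y_k)+\inner{\nabla f(y_k)}{u-y_k}+h_k(u),\quad\text{where}\\
h_k(u)&:=h(u)+\frac\mu2\|u-y_k\|^2+\frac1{2\lam}\|u-z_{k-1}\|^2 .
\end{align*}
The solver keeps its iterates $u_i$ and its reserve $Q_i$ from one subproblem to
the next. Each step evaluates the proximal mapping of $h$ once, and all points
generated lie in $\dom h$.

\begin{algorithm}[H]
\caption{Proximal Subproblem Solver, PSS$(k)$}
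\begin{algorithmic}
\FOR{$i=(k-1)B+1,\dots,kB$}
\STATE \textbf{Step 1.} Draw $\xi_i$. Set $X_i=s(y_k,\xi_i)-\bar s_k$ and
$(Y_i,Q_i)=\mathrm{VF}(X_i,Q_{i-1})$.
\STATE \textbf{Step 2.} Set $c_i=\frac\theta3Q_{i-1}(u_{i-1}-u_{i-2})$ and
\begin{equation}\label{eq:u}
u_i=\argmin_u\Big\{\inner{\bar s_k+Y_i+c_i}u+h_k(u)
+\frac{5\mu M}6\|u-u_{i-1}\|^2\Big\}.
\end{equation}
\ENDFOR
\STATE \textbf{Output:} the average $z_k$ of these $B$ points $u_i$.
\end{algorithmic}
\end{algorithm}

We measure the error of the $k$-th call by
\begin{equation}\label{eq:e}
e_k:=\Gamma_k(z_k)-\Gamma_k(x_*)+\frac1{2\lam}\|x_*-z_k\|^2,
\end{equation}
which would be nonpositive if $z_k$ minimized $\Gamma_k$. The result of this
section controls all these errors jointly.

\begin{proposition}\label{prop:PSS}
Let $G$ be the event that $\|\bar s_k-\nabla f(y_k)\|^2\le\nu^2/R$ for all
$k\le K$. Then
\[
\E\Big[\one_G\exp\Big(\theta B\sum_{k=1}^Ke_k\Big)\Big]
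\le\exp\Big(\theta(2M+1)\Delta(x_0)+\frac{3\rho K}{\sqrt\kappa}\Big).
\]
\end{proposition}

We first prove two pathwise lemmas. For an index $i$ of the $k$-th call, write
\[
b_i=\nabla f(y_k)-\bar s_k,\qquad\zeta_i=Y_i-b_i .
\]
For $0\le i\le n$, write $r_i=\|x_*-u_i\|$ and $a_i=\theta(x_*-u_{i-1})$.

\begin{lemma}\label{lem:path}
We have
\[
\theta B\sum_{k=1}^Ke_k\le\theta\mu\Big(\frac{5M}6+\frac12\Big)r_0^2
+\sum_{i=1}^n\Big[\inner{a_i}{\zeta_i+c_i}-\frac v2\|a_i\|^2
+\frac{\|\zeta_i\|^2}{2q}\Big].
\]
\end{lemma}

\begin{proof}
Let $\delta_i=\|u_i-u_{i-1}\|$, so that $\delta_0=0$. The objective in
\eqref{eq:u} is $(\mu+1/\lam+5\mu M/3)$-strongly convex, and
$\bar s_k+Y_i=\nabla f(y_k)+\zeta_i$. Comparing its values at $u_i$ and $x_*$
gives
\[
\Gamma_k(u_i)-\Gamma_k(x_*)+\frac{r_i^2}{2\lam}
\le\inner{\zeta_i+c_i}{x_*-u_i}
+\frac{5\mu M}6(r_{i-1}^2-r_i^2-\delta_i^2)-\frac\mu2r_i^2 .
\]
By convexity, the sum of the left side over the $k$-th call is at least $Be_k$.
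Summing over all $i$ and using $\sum_ir_i^2\ge\sum_ir_{i-1}^2-r_0^2$, we obtain
\begin{align*}
B\sum_ke_k\le{}&\mu\Big(\frac{5M}6+\frac12\Big)r_0^2
+\sum_i\Big[\inner{\zeta_i+c_i}{x_*-u_{i-1}}-\frac\mu2r_{i-1}^2\Big]\\
&+\sum_i\Big[(\|\zeta_i\|+\|c_i\|)\delta_i-\frac{5\mu M}6\delta_i^2\Big].
\end{align*}
Lemma~\ref{lem:Q}(a) gives $\|c_i\|\le\mu M\delta_{i-1}/3$, and hence
$\sum_i\|c_i\|\delta_i\le\frac{\mu M}3\sum_i\delta_i^2$. Moreover,
$\|\zeta_i\|\delta_i\le\frac{\mu M}2\delta_i^2+\|\zeta_i\|^2/(2\mu M)$. The last
sum above is therefore at most $\sum_i\|\zeta_i\|^2/(2\mu M)$. Multiply by
$\theta$, and note that $\theta\mu r_{i-1}^2=v\|a_i\|^2$ and
$\theta/(\mu M)=1/q$.
\end{proof}

The vectors $a_i$ are unknown to the algorithm, but their increments are known.
This is why the correction $c_i$ can supply the third term of \eqref{eq:Z}.

\begin{lemma}\label{lem:corr}
We have
\[
\sum_{i=1}^n\inner{a_i}{c_i}\le\frac{\theta\mu M}6r_0^2
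-\frac16\sum_{i=1}^n\inner{a_i}{(Q_{i-1}-Q_i)a_i}.
\]
\end{lemma}

\begin{proof}
Since $3c_i=Q_{i-1}(a_{i-1}-a_i)$ and $Q_{i-1}\succeq0$,
\begin{align*}
6\inner{a_i}{c_i}&\le\inner{a_{i-1}}{Q_{i-1}a_{i-1}}-\inner{a_i}{Q_{i-1}a_i}\\
&=\inner{a_{i-1}}{Q_{i-1}a_{i-1}}-\inner{a_i}{Q_ia_i}
-\inner{a_i}{(Q_{i-1}-Q_i)a_i}.
\end{align*}
Sum over $i$, and use $Q_n\succeq0$ and
$\inner{a_0}{Q_0a_0}=\theta\mu Mr_0^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:PSS}]
Let $\cF_{i-1}$ be generated by all samples drawn before $\xi_i$, including
those of RGE, and let $\cF_n$ also include $\xi_n$. Then $a_i$ and $b_i$ are
$\cF_{i-1}$-measurable, $\E[X_i\mid\cF_{i-1}]=b_i$, and
$S_i=\Sigma(y_k)+b_ib_i^\top$. By (A2) and \eqref{eq:par}, condition
\eqref{eq:mom} holds on $G_i=\{\|b_i\|^2\le\nu^2/R\}$. On this event we also
have
\[
\frac{\|\zeta_i\|^2}{2q}\le\frac{\|Y_i\|^2+\|b_i\|^2}q
\le\frac{\|Y_i\|^2}q+\frac\rho M .
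\]
Lemmas~\ref{lem:path} and~\ref{lem:corr} now show that, on $G=\bigcap_iG_i$,
\[
\theta B\sum_ke_k\le\theta\mu\Big(M+\frac12\Big)r_0^2+Z+\frac{\rho n}M .
\]
Apply Proposition~\ref{prop:VF}, and use $\mu r_0^2\le2\Delta(x_0)$ and
$n/M=K/\sqrt\kappa$.
\end{proof}

\section{Analysis of the Accelerated Proximal Loop}\label{sec:stage}

We now pass from the subproblem errors to the objective gap at the output
$\bar x=\frac1K\sum_{k=1}^Kx_k$ of the stage.

\begin{proposition}\label{prop:stage}
With $G$ as in Proposition~\ref{prop:PSS},
\[
\E\big[\one_G\exp(\theta KB\,\Delta(\bar x))\big]
\le\exp\Big(4\theta\sqrt\kappa B\,\Delta(x_0)+\frac{3\rho K}{\sqrt\kappa}\Big).
\]
\end{proposition}

The point of the next lemma is that the errors $e_k$ enter with coefficient
exactly one.

\begin{lemma}\label{lem:acc}
We have $K\Delta(\bar x)\le(2\sqrt\kappa-1)\Delta(x_0)+\sum_{k=1}^Ke_k$.
\end{lemma}

\begin{proof}
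Let $\ell_k(u)=f(y_k)+\inner{\nabla f(y_k)}{u-y_k}+h(u)$, a convex minorant of
$\phi$. We have $x_k-y_k=\alpha(z_k-z_{k-1})$ and $L\alpha=1/\lam$. The upper
bound in \eqref{eq:two} thus gives
\[
\phi(x_k)\le\ell_k(x_k)+\frac\alpha{2\lam}\|z_k-z_{k-1}\|^2
\le(1-\alpha)\phi(x_{k-1})+\alpha\Gamma_k(z_k).
\]
The lower bound in \eqref{eq:two} gives
$\Gamma_k(x_*)\le\phi_*+\|x_*-z_{k-1}\|^2/(2\lam)$. By \eqref{eq:e},
\[
\Delta(x_k)-(1-\alpha)\Delta(x_{k-1})
\le\alpha e_k+\frac\alpha{2\lam}\big(\|x_*-z_{k-1}\|^2-\|x_*-z_k\|^2\big).
\]
Summing over $k$ and dividing by $\alpha$ yields
\[
\sum_{k=1}^K\Delta(x_k)\le(\sqrt\kappa-1)\Delta(x_0)
+\frac{\|x_*-x_0\|^2}{2\lam}+\sum_{k=1}^Ke_k .
\]
The middle term is at most $\Delta(x_0)/(\lam\mu)=\sqrt\kappa\Delta(x_0)$, and
$\Delta$ is convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stage}]
Multiply the inequality of Lemma~\ref{lem:acc} by $\theta B$ and apply
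Proposition~\ref{prop:PSS}. The coefficient of $\theta\Delta(x_0)$ is
$(2M-B)+(2M+1)\le4M=4\sqrt\kappa B$.
\end{proof}

\section{High-Probability Result and Sharp Sample Complexity}\label{sec:main}

We chain the stages through their exponential moments, so that the leading
confidence term is paid once for the whole run.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). Let $n=RK_0\bar B$, and let $T=(R+J-1)K_0$ be the number of
query points of Algorithm~\ref{alg:FPM}. There is an event $G$ with
$\Prob(G)\ge1-T2^{-m}$ such that
\begin{equation}\label{eq:mgf}
\E\Big[\one_G\exp\Big(\theta n\Big(\Delta(\bar w_J)
-\frac{\Delta(\bar w_0)}{2^JR}\Big)\Big)\Big]\le\exp\big(51(R+1)\rho\big).
\end{equation}
Consequently, for every $t>0$, with probability at least $1-e^{-t}-T2^{-m}$,
\begin{equation}\label{eq:tail}
\phi(\bar w_J)-\phi_*\le\frac{\Delta(\bar w_0)}{2^JR}
+\Big(1+\frac1R\Big)\frac{\nu^2t+51(R+1)\sigma^2}{\mu n}.
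\end{equation}
\end{theorem}

\begin{proof}
Let $G^j$ be the event that every RGE call in the first $j$ stages has error at
most $\nu/\sqrt R$, and let $G=G^J$. Lemma~\ref{lem:rge} and a union bound give
$\Prob(G)\ge1-T2^{-m}$. With $B_0=\lceil2^{-J}\bar B\rceil$, define
\[
E_j=\E\big[\one_{G^j}\exp(\theta K_jB_j\Delta(\bar w_j))\big],
\qquad 0\le j\le J.
\]
For $1\le j\le J$ we have $B_j\le2B_{j-1}$ and $K_{j-1}=K_0\ge16\sqrt\kappa$,
so $4\sqrt\kappa B_j\le K_{j-1}B_{j-1}/2$. Proposition~\ref{prop:stage} and
Jensen's inequality give
\[
E_j\le\exp(3\rho K_j/\sqrt\kappa)\,E_{j-1}^{1/2}.
\]
Since $K_0\le17\sqrt\kappa$, the exponent is at most $51\rho$ for $j<J$, and at
most $51R\rho$ for $j=J$. Unrolling the recursion yields
\[
E_J\le\exp\big(2^{-J}\theta K_0B_0\Delta(\bar w_0)+51\rho+51R\rho\big).
\]
As $K_0B_0\le n/R$, this proves \eqref{eq:mgf}. Markov's inequality then gives
\eqref{eq:tail}.
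\end{proof}

The next theorem chooses the input and counts the samples.

\begin{theorem}\label{thm:sample}
Assume (A1)--(A5). Given $\eps\in(0,\Delta_0)$, $p\in(0,1)$ and an integer
$R\ge1$, put
\[
J=\Big\lceil\log_2\frac{2\Delta_0}\eps\Big\rceil,\quad
m=\Big\lceil\log_2\frac{2T}p\Big\rceil,\quad
\bar n=\Big(1+\frac1R\Big)^2\,\frac{\nu^2\log(2/p)+51(R+1)\sigma^2}{\mu\eps},
\]
where $T=(R+J-1)K_0$, and put $\bar B=\lceil\bar n/(RK_0)\rceil$. Then
Algorithm~\ref{alg:FPM} returns an $\eps$-solution with probability at least
$1-p$, and the number of samples it draws is at most
\begin{equation}\label{eq:N}
\Big(1+\frac1R\Big)^3\,\frac{\nu^2\log(2/p)+51(R+1)\sigma^2}{\mu\eps}
+146R\rho\,T\Big\lceil\log_2\frac{2T}p\Big\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Take $t=\log(2/p)$ in Theorem~\ref{thm:main}. The failure probability is at most
$p$. The first term in \eqref{eq:tail} is at most $\eps/(2R)\le\eps/(R+1)$.
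Since $n\ge\bar n$, the second is at most $R\eps/(R+1)$.

The number of samples drawn by PSS is
\[
\sum_{j=1}^JK_jB_j\le(R+1)K_0\bar B+(J-1)K_0
\le\Big(1+\frac1R\Big)\bar n+2T .
\]
Each of the $T$ calls to RGE draws
$(2m-1)\lceil72R\rho\rceil\le146R\rho m-2$ samples. Adding the two counts gives
\eqref{eq:N}.
\end{proof}

For $R=\lceil4/\gamma\rceil$ with $\gamma\in(0,1]$, we have
$(1+1/R)^3\le1+\gamma$, and \eqref{eq:N} implies \eqref{eq:intro}.

\begin{remark}\label{rem:D}
Suppose that $\dom h$ has diameter at most $D$ and that no $\Delta_0$ is given.
Take any $y\in\dom h$, let $\bar s=\mathrm{RGE}(y,m)$, and let $\bar w_0$
minimize $\inner{\bar s}u+h(u)+\frac L2\|u-y\|^2$. Comparing with $u=x_*$ and
using \eqref{eq:two} gives
$\Delta(\bar w_0)\le LD^2/2+D\|\bar s-\nabla f(y)\|$. So one may take
$\Delta_0=LD^2/2+\sigma D$, at the cost of increasing $T$ by one.
\end{remark}

We now show that the leading term is exact. Let $N_*$ be the least $N$ for which
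some method, possibly randomized, draws at most $N$ samples and returns an
$\eps$-solution with probability at least $1-p$ on every instance in $\R^d$
satisfying (A1)--(A5). The method may know $h$, $\bar w_0$ and all the constants
in the assumptions.

\begin{theorem}\label{thm:sharp}
Let $T_1=K_0\lceil\log_2(2\Delta_0/\eps)\rceil$. Along any sequence of
parameters $(d,\mu,L,\sigma,\nu,\Delta_0,\eps,p)$ with $\eps<\Delta_0$ and
\begin{equation}\label{eq:regime}
\frac{\rho}{\log(1/p)}\to0,\qquad\frac{\mu\eps}{\nu^2}\,\rho\,T_1\log T_1\to0,
\end{equation}
we have
\[
N_*=(1+o(1))\,\frac{\nu^2\log(1/p)}{\mu\eps}.
\]
In particular, this holds when $\eps\to0$ and $p\to0$ at arbitrary relative
speeds while the other parameters stay fixed.
\end{theorem}

\begin{proof}
Fix $R$, and divide \eqref{eq:N} by $\nu^2\log(1/p)/(\mu\eps)$. By the first
condition in \eqref{eq:regime}, we have $p\to0$, and the first term tends to
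$(1+1/R)^3$. Since $16\le T_1\le T\le RT_1$, the ratio $m/\log(1/p)$ is
eventually at most a multiple of $\log T_1$ that depends only on $R$. The second
term therefore tends to zero by the second condition. As $R$ is arbitrary, the
upper bound follows. The lower bound follows from Lemma~\ref{lem:lower}(a),
because $\Phi^{-1}(1-p)^2\sim2\log(1/p)$ as $p\to0$.
\end{proof}

For $\nu=\sigma$, the first condition in \eqref{eq:regime} only says that
$p\to0$, and no relation between $p$ and $\kappa$ or $d$ is required. The second
says that $\sigma^2/(\mu\eps)$ dominates the accelerated iteration count $T_1$
times its logarithm.

Overestimating $L$ or $\Delta_0$ does not change the leading term of
\eqref{eq:N}. An outer proximal point loop gives the same tolerance to
underestimating $\mu$, although the error term is then no longer uniform in the
condition number. The proof is in Appendix~\ref{app:mu}.

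\begin{corollary}\label{cor:mu}
Fix $\mu_0>0$, $L$, $\sigma$, $\nu$ and $\Delta_0$. There is a method that
receives these numbers, $p$ and a budget $N$, but not $\mu$, and has the
following property. It draws at most $N$ samples, and on every instance
satisfying (A1)--(A5) with $\mu\ge\mu_0$, its output $x$ obeys
\[
\Prob\Big(\phi(x)-\phi_*\le(1+o(1))\frac{\nu^2\log(1/p)}{\mu N}\Big)\ge1-p
\]
as $p\to0$ and $N/\log(1/p)\to\infty$. The $o(1)$ term does not depend on the
instance.
\end{corollary}

\section{Conclusions}\label{sec:end}

We have shown that the high-confidence sample complexity of \eqref{eq:prob} is
asymptotic to $\nu^2\log(1/p)/(\mu\eps)$. Under a variance bound alone, it is
asymptotic to $\sigma^2\log(1/p)/(\mu\eps)$. To first order, the whole class is
thus no harder than a one-dimensional quadratic with Gaussian noise.

Three questions remain open here. First, the last term of \eqref{eq:N}
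multiplies the number of query points by $\rho\log(T/p)$, and we have not
minimized this cost of centering. Second, the choice
$R=\lceil\sqrt{\log(2/p)/\rho}\,\rceil$ gives
\[
\limsup_{\eps\to0}\mu\eps N_*\le\nu^2\log(2/p)
+\cO\big(\nu\sigma\sqrt{\log(2/p)}+\sigma^2\big),
\]
and we do not know the true second-order term. Third, for fixed $\eps$,
Lemma~\ref{lem:lower}(b) shows that the coefficient of $\log(1/p)$ is strictly
larger than $\nu^2/(\mu\eps)$. We do not know whether the value in that lemma is
attained.

\appendix

\section{Robust Gradient Estimation}\label{app:rge}

The estimator below is the classical one of \cite{NY,HS}. We include the proof
to fix the constants.

\begin{algorithm}[H]
\caption{Robust Gradient Estimation, RGE$(y,m)$}
\begin{algorithmic}
\STATE \textbf{Step 1.} Form $2m-1$ independent averages, each of
$\lceil72R\rho\rceil$ samples at $y$.
\STATE \textbf{Step 2.} Around each average, find the smallest closed ball that
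contains at least $m$ of the averages, counted with multiplicity.
\STATE \textbf{Output:} the first average whose ball has the least radius.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rge}
For $y\in\dom h$, the output $\bar s$ satisfies
$\|\bar s-\nabla f(y)\|\le\nu/\sqrt R$ with probability at least $1-2^{-m}$.
\end{lemma}

\begin{proof}
Call an average good if it is within $\delta=\nu/(3\sqrt R)$ of $\nabla f(y)$.
By Chebyshev's inequality, each average is bad with probability at most
$\sigma^2/(72R\rho\delta^2)=1/8$. The probability that at least $m$ are bad is
at most $\binom{2m-1}m8^{-m}\le2^{-m}$. Otherwise at least $m$ are good. The
ball of a good average then has radius at most $2\delta$, and so does the
selected ball. Two subsets of size $m$ of a set of size $2m-1$ intersect, so the
selected ball contains a good average. Its center is thus within $3\delta$ of
$\nabla f(y)$.
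\end{proof}

\section{Lower Bounds}

Both bounds use the standard reduction to testing two hypotheses.

\begin{lemma}\label{lem:lower}
Let $0<\eps<\Delta_0$. Then:
\begin{itemize}
\item[(a)] $N_*\ge\nu^2\,\Phi^{-1}(1-p)^2/(2\mu\eps)$ for every $p\in(0,1/2)$;
\item[(b)] $\liminf_{p\to0}N_*/\log(1/p)\ge2/\log(1+2\mu\eps/\nu^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $g>0$ with $\eps<g^2/(2\mu)\le\Delta_0$, and a unit vector $\mathbf e$.
Let $\bar w_0=0$, and let $h$ be the indicator function of the closed ball of
radius $g/\mu$ around $0$. Consider
\[
f_\pm(x)=\frac\mu2\|x\|^2\mp g\inner{\mathbf e}x,\qquad
s(x,\xi)=\mu x-\xi\mathbf e,
\]
where $\xi$ is a scalar with mean $\pm g$ and variance $\nu^2$. Both instances
satisfy (A1)--(A5), and their gaps are $\frac\mu2\|x\mp(g/\mu)\mathbf e\|^2$.
For an $\eps$-solution $x$, the sign of $\inner{\mathbf e}x$ identifies the
instance. A method with $N=N_*$ samples thus yields a test based on
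$\xi_1,\dots,\xi_N$ whose two error probabilities sum to at most $2p$.

(a) Take $\xi$ Gaussian. By the Neyman--Pearson lemma, the sum of the errors is
at least $2\Phi(-g\sqrt N/\nu)$. Hence $g\sqrt N/\nu\ge\Phi^{-1}(1-p)$. Let
$g^2\downarrow2\mu\eps$.

(b) Let $\xi$ take the two values $\pm\sqrt{\nu^2+g^2}$. Their probabilities are
$\pi$ and $1-\pi$ under one instance and are interchanged under the other, where
$4\pi(1-\pi)=(1+g^2/\nu^2)^{-1}$. Let $N'\in\{N,N+1\}$ be even, and give the test
$N'$ samples. A sequence with equally many positive and negative entries has the
same probability under both instances. Therefore
\[
2p\ge\binom{N'}{N'/2}\big(\pi(1-\pi)\big)^{N'/2}
\ge\frac{(1+g^2/\nu^2)^{-(N+1)/2}}{N+2}.
\]
Let $g^2\downarrow2\mu\eps$, take logarithms, and let $p\to0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:mu}}\label{app:mu}

Fix an integer $R\ge20$. All limits below are taken with $R$ fixed. Put
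\[
\eta=\frac{\nu^2\log(1/p)}N,\qquad\eps_0=\frac{R\eta}{\mu_0},\qquad
\beta=RL,\qquad P=\Big\lceil\frac{R^3L}{\mu_0}\Big\rceil .
\]
First apply Theorem~\ref{thm:sample} with $(\mu_0,\eps_0,p/3)$ in place of
$(\mu,\eps,p)$. This gives a point $\bar z_0$ with $\Delta(\bar z_0)\le\eps_0$,
with probability at least $1-p/3$. Since $\eps_0\to0$, it takes at most
$((1+1/R)^3+o(1))N/R$ samples, which is eventually below $2N/R$.

For $k=1,\dots,P$, obtain $\bar z_k$ by running Algorithm~\ref{alg:FPM} from
$\bar z_{k-1}$ on $\psi_k=\phi+\frac\beta2\|\cdot-\bar z_{k-1}\|^2$. Use the
valid constants $(\beta,L+\beta)$ in place of $(\mu,L)$, and the input
\[
J=\lceil\log_2(1+\beta/\mu_0)\rceil,\qquad m=\lceil\log_2(3PT/p)\rceil,\qquad
\bar B=\Big\lfloor\frac{(1-4/R)N}{PRK_0}\Big\rfloor .
\]
Here $P$, $J$, $K_0$ and $T$ do not depend on $N$ or $p$. So $n=RK_0\bar B$
satisfies $Pn=(1-4/R-o(1))N$, and the $P$ runs draw at most $(1+1/R)Pn+o(N)$
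samples. This is eventually below $(1-2/R)N$, so the budget is respected. Return
$x=\frac1P\sum_{k=1}^P\bar z_k$. No step uses $\mu$.

Let $\hat z_k$ minimize $\psi_k$, and let
$\eps_k=\psi_k(\bar z_k)-\psi_k(\hat z_k)$. The initial gap of the $k$-th run is
at most $\Delta(\bar z_{k-1})$. Apply \eqref{eq:mgf} conditionally to each run,
and then apply Markov's inequality to the product. With probability at least
$1-2p/3$,
\begin{equation}\label{eq:sub}
\sum_{k=1}^P\Big(\eps_k-\frac{\Delta(\bar z_{k-1})}{2^JR}\Big)
\le\frac v{\beta n}\Big(\log\frac3p+51P(R+1)\rho\Big)
=(1+o(1))\frac{v\log(1/p)}{\beta n}.
\end{equation}
Since $\psi_k$ is $(\beta+\mu)$-strongly convex, we have
$\frac{\beta+\mu}2\|\bar z_k-\hat z_k\|^2\le\eps_k$ and
\[
\Delta(\bar z_k)+\frac{\beta+\mu}2\|x_*-\hat z_k\|^2
\le\frac\beta2\|x_*-\bar z_{k-1}\|^2+\eps_k .
\]
Young's inequality gives
$\beta\|x_*-\bar z_k\|^2\le(\beta+\mu)\big(\|x_*-\hat z_k\|^2
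+\frac\beta\mu\|\bar z_k-\hat z_k\|^2\big)$. Therefore
\[
\Delta(\bar z_k)\le\frac\beta2\big(\|x_*-\bar z_{k-1}\|^2-\|x_*-\bar z_k\|^2\big)
+\Big(1+\frac\beta\mu\Big)\eps_k .
\]
Sum over $k$ and use \eqref{eq:sub}, together with $1+\beta/\mu\le2^J$,
$\mu/\beta\le1/R$ and $\frac\mu2\|x_*-\bar z_0\|^2\le\Delta(\bar z_0)\le\eps_0$.
With probability at least $1-p$, we obtain
\begin{align*}
\Big(1-\frac1R\Big)\Delta(x)
&\le\frac{2\beta\eps_0}{\mu P}
+(1+o(1))\Big(1+\frac1R\Big)^2\frac{\nu^2\log(1/p)}{\mu Pn}\\
&\le\Big(\frac2R+\frac{(1+1/R)^2}{1-4/R}+o(1)\Big)\frac\eta\mu .
\end{align*}
None of the $o(1)$ terms depends on the instance. Letting $R\to\infty$
sufficiently slowly proves the corollary. \qed

\end{document}
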